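\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\rfold}{\operatorname{rfold}}
\newcommand{\unfold}{\operatorname{unfold}}

\title{Nearly Tight Pinwheel Density Bounds for Concentrated Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density gap for pinwheel instances with minimum period $m$ lies between roughly $\frac{\log m}{m}$ and $\frac{\log^3 m}{m}$, and the lower bound holds even when all periods are within $\sqrt m$ of each other \cite{fetik}. We show that for concentrated periods the lower bound is essentially the truth. If the periods lie in $[m,2m]$ and have variance $O(m)$, then density $1-O(\frac{\log m}{m})$ guarantees a schedule. If they lie in $[m,m+r]$ with $1\le r\le\sqrt m$, then density $1-(6+\frac12\log_2 r)/m$ does, and a scheduler can be built in near-linear time. Both gaps are optimal up to the square of a triple logarithm. When the periods are drawn uniformly from such a range, a gap of $O(\frac1m)$ suffices, except with an arbitrarily small constant probability. Our main tool is a fold operation that pairs periods by residue instead of by size. The gap for unrestricted instances remains open.
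\end{abstract}

\section{Introduction}

\subsection{Problem Statement}

A pinwheel instance \cite{original} is a list $A=(a_1,\dots,a_n)$ of positive integers, the periods of $n$ jobs. It is schedulable if we can perform at most one job per day, forever, so that any $a_i$ consecutive days include job $i$. Its density is $D(A)=\sum_i 1/a_i$, and no instance of density above 1 is schedulable.

Let $G(m)$ be the infimum of the densities of unschedulable instances whose periods are all at least $m$. The density gap $1-G(m)$ is the share of capacity that must be left free to be sure of a schedule.

We study how the gap depends on the spread of the periods. Write $\bar a=\frac1n\sum_i a_i$ for their mean and $\sigma^2=\frac1n\sum_i(a_i-\bar a)^2$ for their variance. We define $G(m,r)$ in the same way as $G(m)$, using only instances with periods in $[m,m+r]$. We define $G_{\mathrm{var}}(m)$ using only instances with periods in $[m,2m]$ and $\sigma^2\le m$.

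\subsection{Related Work}

Kawamura proved that $G(1)=\frac56$ \cite{kawamura}. Mishra, Rho and Kleinberg proved that $G(4)\ge0.84$ and built a solver that merges jobs of similar period before searching \cite{small}. They tested it on uniformly random periods and asked for restricted cases in which it could be made polynomial. Their paper is our starting point. The exact values $G(4)=\frac{17}{20}$ and $G(5)=\frac{13}{15}$ have since been found by Arisan (see \cite[Section 1]{fetik}), and they hold for real periods too \cite{real}.

For large $m$, the gap was shown to be $O(1/\sqrt m)$ \cite{perpetual,covering} and conjectured to be $\Theta(1/m)$ \cite[Conjecture 8]{kawamura}. Fetik \cite{fetik} recently refuted the conjecture by proving
\[
\Omega\left(\frac{\log m}{m(\log\log\log m)^2}\right)\le 1-G(m)\le O\left(\frac{\log^3m}{m}\right).
\]
He also shows that the order of the gap is governed by periods in $[m,2m]$.

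His lower bound needs very little spread. A range of width $r$ already forces a gap of nearly $\frac{\log r}{m}$, however large $m$ is, and $r=\lfloor\sqrt m\rfloor$ gives the full bound above. To our knowledge, no upper bound of this order was available for such instances. Rounding every period down to $m$ gives a gap of at most $r/m$, which is exponentially worse in $r$.

\subsection{Contribution}

We close the distance between the two bounds, up to a triple-logarithmic factor, for concentrated periods. Specifically, we
\begin{enumerate}
\item Prove that every instance with periods in $[m,2m]$ and density at most
\[
1-16\log_2(4m)\left(\frac1m+\frac{\sigma^2}{m^2}\right)
\]
is schedulable (Theorem~\ref{thm:variance}). With Fetik's lower bound, this gives $1-G_{\mathrm{var}}(m)=(\log m)^{1+o(1)}/m$.
\item Prove that $1-G(m,r)\le(1+\frac12\log_2r)/m+5r^2/m^2$ (Theorem~\ref{thm:range}). For large $r\le\sqrt m$ this is tight up to a factor $O((\log\log\log r)^2)$. The scheduler takes $O(n\log n)$ operations to build and $O(1+\log r)$ operations per day.
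\item Prove that the conjectured gap $O(1/m)$ does hold for typical instances whose periods are uniformly random in $[m,m+r]$, where $r\le\sqrt m$ (Theorem~\ref{thm:random}).
\end{enumerate}

We do not determine the order of $1-G(m)$ itself. Our general bound improves on Fetik's only when $\sigma^2=o(m\log^2m)$. All lower bounds in this paper are his.

Earlier fold operations \cite{towards,kawamura,small} pair up periods that are close in size. When this is repeated on the whole instance, the survivors move further apart, and the cost can double in each round. We pair up $P$ periods that are close \emph{modulo $P$}. The modulus halves together with the number of survivors, so the cost per round stays bounded.

\section{A Density Bound for Small Ranges}

\subsection{Folding and Unfolding}

We index days by $\mathbb Z$ and write $A\sqcup B$ for the union of two instances. We use three standard rules; see \cite{fishburn,kawamura} for rules of this kind.

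\begin{fact}[Monotonicity]\label{fact:mono}
Increasing periods or deleting jobs preserves schedulability.
\end{fact}

\begin{fact}[Interleaving]\label{fact:inter}
Let $A_1,A_2$ be schedulable and let $\rho_1,\rho_2>0$ have sum 1. Replace each period $a$ of $A_c$ by $\lceil a/\rho_c\rceil$. The union of the two resulting instances is schedulable.
\end{fact}

Indeed, give day $d$ to $A_1$ if $\lfloor\rho_1(d+1)\rfloor>\lfloor\rho_1d\rfloor$, and to $A_2$ otherwise. Any $L$ consecutive days then include at least $\lfloor\rho_cL\rfloor$ days of $A_c$.

\begin{fact}[Insertion]\label{fact:insert}
Let $A$ be schedulable, with all periods less than $M$. Adding 1 to every period and then adding a job of period $M$ gives a schedulable instance.
\end{fact}

Here the new job takes every $M$th day and $A$ runs on the others. A block of $a+1\le M$ days loses at most one day to the new job.

Let $P=2^t$. Call a list of integers $b=(b_0,\dots,b_{P-1})$ \emph{balanced} if, for every $0\le i<t$,
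\[
j\equiv j'\pmod{2^i}\quad\text{implies}\quad b_j\equiv b_{j'}\pmod{2^{i+1}}.
\]
Algorithm~\ref{algo:fold} makes any list balanced at small cost.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Residue Fold $\rfold(u)$.}\label{algo:fold}
The input is a list $u$ of $P=2^t$ integers. If $P=1$, return $u$.\;
Sort $u$ by residue modulo $P$. Call the residues $z_0\le\dots\le z_{P-1}$, and put $z_P=z_0+P$.\;
Let $I$ be the even or the odd indices in $[0,P)$, whichever gives the smaller $\sum_{i\in I}(z_{i+1}-z_i)$.\;
For each $i\in I$, subtract $z_{i+1}-z_i$ from entry $(i+1)\bmod P$ and pair it with entry $i$.\;
Apply $\rfold$ to a list containing one member of each pair.\;
Subtract from each partner the amount subtracted from its representative in that call.\;
Return the list in which the representative in position $j$ has its partner in position $j+P/2$.\;
\end{algorithm}

\begin{lemma}\label{lemma:fold}
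The list $\rfold(u)$ is balanced. Up to reordering, it is obtained from $u$ by lowering each entry by at most $P-1$, and by at most $t/2$ on average.
\end{lemma}

\begin{proof}
We induct on $t$; the case $t=0$ is trivial. The differences $z_{i+1}-z_i$ sum to $P$, so the pairing step subtracts at most $P/2$ in total. The recursive call subtracts at most $P/2-1$ from each entry, and at most $(t-1)/2$ on average. This gives both bounds.

Partners end up congruent modulo $P$, which is the balance condition for $i=t-1$. For smaller $i$, we may replace each entry by its representative, and the representatives are balanced by induction.
\end{proof}

A balanced list can be unfolded into a schedule. (This is different from the unfolding of \cite{small}, which enumerates preimages of a fold.)

\begin{lemma}\label{lemma:unfold}
Let $b$ be a balanced list of $P$ nonnegative integers, with mean $\mu$ and maximum $M$. Then $\mu$ is an integer, and there is a schedulable instance $\unfold(b)$ with exactly $\mu$ jobs, all of period at most $M$. For each $j$ it contains a separate group of $\lfloor b_j/P\rfloor$ jobs of period $b_j$.
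\end{lemma}

\begin{proof}
If $P=1$, take $b_0$ jobs of period $b_0$ and perform them in rotation.

Otherwise all entries have the same parity $e\in\{0,1\}$, so write $b_j=2c_j+e$. The $c_j$ with even index form a balanced list, and so do those with odd index. Let their means be $\mu_0$ and $\mu_1$. Then
\[
\mu=\mu_0+\mu_1+e,\qquad \lfloor c_j/(P/2)\rfloor=\lfloor b_j/P\rfloor.
\]
Unfold both lists by induction and interleave them with $\rho_1=\rho_2=\frac12$. The result has $\mu-e$ jobs, all of period at most $M-e$, and group $j$ has period $b_j-e$. If $e=0$ we are done. If $e=1$, apply Fact~\ref{fact:insert} with this $M$.
\end{proof}

For example, $[13,14,16,19]$ folds to $[12,14,16,18]$, whose halves are $[6,8]$ and $[7,9]$. The first half unfolds to three jobs of period 6 and four of period 8. The second unfolds to three jobs of period 7 and five of period 9. Interleaving them schedules three 12's, three 14's, four 16's and five 18's, an instance of density $125/126$.

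\subsection{Proof}

By the inequality of arithmetic and harmonic means, $D(A)\ge n/\bar a$. So for $J\ge0$ and periods at least $m$,
\begin{equation}\label{eq:mean}
D(A)\le1-\frac Jm\quad\text{implies}\quad n\le\bar a-J.
\end{equation}

\begin{theorem}\label{thm:range}
Let $m,r\ge1$ be integers. Every instance with periods in $[m,m+r]$ and density at most
\[
1-\frac{1+\frac12\log_2r}{m}-\frac{5r^2}{m^2}
\]
is schedulable.
\end{theorem}

\begin{proof}
Sort the periods so that $a_1\le\dots\le a_n$. If $n\le m$, a rotation works, so assume $n>m$. By \eqref{eq:mean},
\begin{equation}\label{eq:hyp}
n+1+\tfrac12\log_2r+5r^2/m\le\bar a\le m+r.
\end{equation}
In particular, $5r<m$.

Let $P=2^t$ be the power of two in $[r,2r)$. Put $Q=\lfloor m/P\rfloor-1\ge1$ and $N=QP$. Then $m-4r<N<n$, so $n-N<5r$.

Cut the first $N$ jobs into $P$ consecutive groups of size $Q$, as in linear grouping for bin packing \cite{grouping}. Let $u$ list the least period of each group, and let $b=\rfold(u)$. Every $b_j$ is at least $m-P\ge QP$.

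We now bound the mean $\mu$ of $b$ in three steps.
\begin{enumerate}
\item The mean of $a_1,\dots,a_N$ is at least $\bar a-(n-N)r/n\ge\bar a-5r^2/m$.
\item The ranges of the groups add up to at most $r$, so passing to $u$ lowers the mean by at most $r/P$.
\item By Lemma~\ref{lemma:fold}, passing to $b$ lowers it by at most $t/2$.
\end{enumerate}
Put $y=\log_2(P/r)\in[0,1)$. The convex function $2^{-y}+y/2$ equals 1 at $y=0$ and $y=1$, so $r/P+t/2\le1+\frac12\log_2r$. Therefore \eqref{eq:hyp} gives $\mu\ge n$.

Each group of $\unfold(b)$ has at least $Q$ jobs, and its period is no larger than any period in the corresponding group of $A$. Match the first $N$ jobs of $A$ into these groups. The other $n-N$ jobs have period at least $\max_jb_j$, so they can be matched to any unused jobs of $\unfold(b)$. There are enough of these because $\mu\ge n$. Fact~\ref{fact:mono} finishes the proof.
\end{proof}

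\subsection{Implementation}

The proof involves no search. Sorting the jobs takes $O(n\log n)$ operations. Folding and building the recursion tree of Lemma~\ref{lemma:unfold} take $O(P\log 2P)$ operations, and $P<n$. Each internal node stores its parity $e$ and its maximum $M$.

To find the job for day $d$, descend from the root. At a node with $e=1$, return the inserted job if $M$ divides $d$, and otherwise replace $d$ by $d-\lfloor d/M\rfloor$. Then, for either value of $e$, choose a child by the parity of $d$ and replace $d$ by $\lfloor d/2\rfloor$. At a leaf, reduce $d$ modulo the size of its group. Any day can thus be queried in $O(1+\log r)$ arithmetic operations.

\section{A Density Bound for Small Variance}

An instance of small variance may have outlying periods, so we let the depth of the fold vary from job to job. There may also be too few long jobs to apply Fact~\ref{fact:insert} at every node. We correct parities by adding visits instead. We first place all visits at real times and then list them in order, an approach used in \cite{quasi}.

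\subsection{Proof}

\begin{theorem}\label{thm:variance}
Every instance with periods in $[m,2m]$, variance $\sigma^2$, and density at most
\[
1-16\log_2(4m)\left(\frac1m+\frac{\sigma^2}{m^2}\right)
\]
is schedulable.
\end{theorem}

\begin{proof}
The hypothesis forces $m\ge2$ and $n\le2m$. Put $t=\lceil\log_2m\rceil$, so that $2^t<2m$ and $t+1\le\log_2(4m)$.

\medskip\noindent\emph{Step 1: groups.}
The \emph{depth} of a job of period $a$ is the least integer $h\ge0$ with $|a-\bar a|\le2^h$. Thus $h\le t$ and $4^h\le1+4(a-\bar a)^2$.

Sort the jobs of each depth $h$ by period and cut them into consecutive groups. A group whose first period is $\ell$ takes $\lceil\ell/2^h\rceil$ jobs. The last group of each depth may run out of jobs, in which case we call it \emph{short}. All other groups are \emph{full}. Let group $j$ have depth $h_j$, least period $\ell_j$ and size $q_j$.

At depth $h$, the ranges of the groups add up to at most $2^{h+1}$, and each group has at most $4m/2^h$ jobs. Lowering each of these periods to the least in its group therefore adds at most $8/m$ to the density. Hence
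\begin{equation}\label{eq:groups}
\sum_j\frac{q_j}{\ell_j}\le D(A)+\frac{8(t+1)}m.
\end{equation}

\medskip\noindent\emph{Step 2: folding.}
We build a binary forest. Each full group $j$ is a leaf of depth $h_j$, with a label that starts at $\ell_j$. For $h=t,t-1,\dots,1$, consider the nodes of depth $h$. Inductively, the labels under each such node share a residue modulo $2^h$, which we take in $\{1,\dots,2^h\}$.

Sort these nodes by residue, and pair the first with the second, the third with the fourth, and so on. In each pair, lower all labels under the second node by the difference of the two residues. Then give the pair a parent of depth $h-1$. At most one node is left unpaired, and it becomes a root. All nodes of depth 0 are also roots.

Let $b_j\le\ell_j$ be the final labels, and let $h(v)$ be the depth of a node $v$. The following properties hold.
\begin{enumerate}
\item The labels under an internal node $v$ are congruent modulo $2^{h(v)+1}$. They are so when $v$ is created, and later steps lower them equally.
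\item We have $\lceil b_j/2^{h_j}\rceil=q_j$. Step $h$ does not change $\lceil b/2^h\rceil$ for any label $b$, so it does not change $\lceil b/2^{h'}\rceil$ for $h'\ge h$.
\item The weights $2^{-h_j}$ of the leaves under $v$ sum to $2^{-h(v)}$.
\item We have $\sum_j2^{-h_j}(\ell_j-b_j)\le t$, the sum being over leaves. The differences used in step $h$ total at most $2^h$, and each is applied to leaves of total weight $2^{-h}$.
\end{enumerate}

\medskip\noindent\emph{Step 3: unfolding.}
Let $g(v)$ be the greatest depth of a leaf under $v$, and put $d_v=\max(m,\bar a-2^{g(v)})$. Every leaf $j$ under $v$ satisfies
\begin{equation}\label{eq:dv}
m\le d_v\le\ell_j\le d_v+2^{g(v)+1}.
\end{equation}
A \emph{progression} is a set $x+d\mathbb Z$ of real numbers, and its \emph{rate} is $1/d$. An \emph{extra} for $v$ is a progression of difference $d_v$, with an offset to be chosen in Step 5.

We give each node $v$ an ordered multiset of real points with the following property:
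\begin{quote}
$(*)$ For each leaf $j$ under $v$, every interval $(y,y+\ell_j]$ contains at least $\lceil b_j/2^{h(v)}\rceil$ points of $v$.
\end{quote}
A root of depth $h$ receives a progression of difference $2^h$, together with an extra if $h>0$. By \eqref{eq:dv}, an extra meets every interval in $(*)$, so $(*)$ holds at the roots.

Now let $v$ be an internal node of depth $h$. By property 1, the numbers $\lceil b_j/2^h\rceil$ under $v$ have a common parity $e_v\in\{0,1\}$. If $e_v=1$, add a new extra to the points of $v$. Then deal the points alternately to the two children, in increasing order. In each interval $(y,y+\ell_j]$, each child receives at least
\begin{equation}\label{eq:half}
\frac{\lceil b_j/2^h\rceil+e_v}2=\left\lceil\frac{b_j}{2^{h+1}}\right\rceil
\end{equation}
points. So $(*)$ passes to the children.

A leaf deals its points to its $q_j$ jobs in rotation. A short group does the same with its own progression of difference $\ell_j/q_j$. By $(*)$ and property 2, every job of every group $j$ gets a point in every interval $(y,y+\ell_j]$.

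\medskip\noindent\emph{Step 4: the total rate.}
Let $\lambda$ be the total rate of all progressions used. Iterating \eqref{eq:half} from a root down to leaf $j$ gives
\[
2^{h_j}q_j\ge b_j+\sum_{v\text{ above }j}e_v2^{h(v)}.
\]
Divide by $2^{h_j}\ell_j$ and sum over the leaves. Properties 3 and 4 and inequality \eqref{eq:dv} yield
\begin{equation}\label{eq:rate}
\sum_{j\text{ full}}\frac{q_j}{\ell_j}\ge\sum_{j\text{ full}}2^{-h_j}-\frac tm+\sum_{v\text{ internal}}e_v\left(\frac1{d_v}-\frac{2^{g(v)+1}}{m^2}\right).
\end{equation}
Each leaf has at most $t$ nodes above it, and $q_j\ge m/2^{h_j}$ for full groups. Therefore
\[
\sum_{v\text{ internal}}2^{g(v)}\le t\sum_{j\text{ full}}2^{h_j}\le\frac tm\sum_{j\text{ full}}q_j4^{h_j}\le\frac{tn(1+4\sigma^2)}m\le t(2+8\sigma^2).
\]
The main progressions of the roots have total rate $\sum_{j\text{ full}}2^{-h_j}$, and their initial extras have total rate at most $t/m$. The remaining extras have total rate $\sum_ve_v/d_v$, and a short group uses rate $q_j/\ell_j$. Combining this with \eqref{eq:groups} and \eqref{eq:rate},
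\[
\lambda\le D(A)+\frac{10t+8}m+\frac{t(4+16\sigma^2)}{m^2}\le1-\frac{3t+2}m.
\]
The last inequality uses the hypothesis on $D(A)$ and $m\ge2$.

\medskip\noindent\emph{Step 5: the schedule.}
Since $\lambda<1$, no root has depth 0, so there are at most $t$ roots. There are at most $t+1$ short groups. Extras with the same value of $g(v)$ have the same difference, and we space their offsets evenly so that their union is a single progression. All the points together then form at most $3t+2$ progressions.

List the points in increasing order, breaking ties arbitrarily, and let each point be one day. Consecutive points of a job of period $a$ are at distance at most $a$. A closed interval of length $a$ contains at most $\lambda a+3t+2$ points, and this is at most $a$ because $a\ge m$. So the job recurs within $a$ days.
\end{proof}

\subsection{Tightness}

We use the following part of \cite[Theorem 3]{fetik}.

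\begin{fact}\label{fact:fetik}
There is a constant $c_0>0$ with this property. For every sufficiently large integer $r$ and every integer $m'\ge r$, some instance with minimum $m'$, maximum $m'+r$ and density at most 1 remains unschedulable after an integer $u\ge c_0\log r/(\log\log\log r)^2$ is added to every period.
\end{fact}

\begin{corollary}
There is a constant $c>0$ such that, for all sufficiently large $r$ and all $m\ge r^2$,
\[
\frac{c\log r}{m(\log\log\log r)^2}\le1-G(m,r)\le\frac{6+\frac12\log_2r}m,
\]
and, for all sufficiently large $m$,
\[
\frac{c\log m}{m(\log\log\log m)^2}\le1-G_{\mathrm{var}}(m)\le\frac{32\log_2(4m)}m.
\]
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:range} and~\ref{thm:variance}.

Put $u_0=\lceil c_0\log r/(\log\log\log r)^2\rceil$. Apply Fact~\ref{fact:fetik} with $m'=m-u_0\ge r$, and add $u_0$ to every period. The result is unschedulable by monotonicity, and its periods lie in $[m,m+r]$. Its density is at most $(m+r-u_0)/(m+r)\le1-u_0/(2m)$. When $r=\lfloor\sqrt m\rfloor$, its variance is at most $m$, which gives the second lower bound.
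\end{proof}

\section{A Density Bound for Random Instances}

The logarithm in Theorem~\ref{thm:range} is the cost of making a list balanced. A list with $b_j\equiv2j\pmod P$ is balanced already. So periods that are evenly spread modulo a power of two should be cheap to schedule. We first split the uniform distribution on a range of any length into two parts that have this property after rescaling.

\begin{lemma}\label{lemma:split}
Let $r\ge136$. There are a power of two $P\in[r/68,r]$, weights $\rho_1,\rho_2\in[\frac13,\frac23]$ of sum 1, and symmetric random variables $X_1,X_2$ such that
\begin{enumerate}
\item each $\rho_cX_c$ is uniformly distributed modulo $P$, and
\item the mixture of $X_1$ and $X_2$ with weights $\rho_1,\rho_2$ is uniform on $[-r/2,r/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consecutive numbers of the form $k2^s$ with $k\in\{8,\dots,15\}$ have ratio at most $9/8$. So we can choose such a $k$ and a power of two $P$ with $2r/9\le kP\le r/4$. Choose $\rho_1\in[\frac13,\frac12]$ and $\rho_2=1-\rho_1$ with $\rho_1\rho_2=kP/r$.

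Put $L_c=P/\rho_c$ and $L=L_1+L_2$. Then $L=r/k$, $L_1=\rho_2L$, $L_2=\rho_1L$, and $L_2\le L_1\le2L_2$.

The interval $[-L/2,L/2]$ has two subintervals of length $L_c$ that touch an endpoint. Let $f_c$ be the average of their indicator functions. Then $f_1+f_2=1$ and $f_1\ge\frac12$ almost everywhere on the interval. Let $\tau$ be the convolution of the uniform probability densities on $[-L_1/2,L_1/2]$ and $[-L_2/2,L_2/2]$. It is supported on $[-L/2,L/2]$ and is at most $1/L_1$. Hence
\[
g_1=f_1-(L_1-L_2)\tau,\qquad g_2=f_2+(L_1-L_2)\tau
\]
are nonnegative even functions. Their sum is 1 on the interval, and $\int g_c=\rho_cL$.

Both $f_c$ and $\tau$ are uniform modulo $L_c$, so $g_c$ is too. Tile $[-r/2,r/2]$ by $k$ intervals of length $L$, and let the density of $X_c$ be a translate of $g_c/(\rho_cr)$ on each of them.
\end{proof}

\begin{lemma}\label{lemma:even}
There is an absolute constant $C_0$ such that, for all integers $r\ge1$ and $n\ge r^2$, every instance with
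\[
a_i\ge n+r\left(\frac in-\frac12\right)+C_0\qquad(1\le i\le n)
\]
is schedulable.
\end{lemma}

\begin{proof}
If $r\le2C_0$, a rotation works. So we may assume that $r$ exceeds any fixed constant, and apply Lemma~\ref{lemma:split}. All implied constants below are absolute.

Fix $c\in\{1,2\}$, and write $\rho=\rho_c$ and $X=X_c$. The variable $Y=2\lfloor\rho X/2\rfloor$ is uniform over the even residues modulo $P$. It satisfies $Y\le\rho X$ and $|\mathbb EY|\le2$.

Consider a network with a source of 2 units for each even residue and a node for each value $v$ of $Y$. The source for the residue of $v$ sends $P\Pr[Y=v]$ units to $v$. All flow then travels through the values in increasing order to a sink. By the integrality of flows, we can round the flow on every edge up or down while keeping the supplies. This gives a list $y_0,\dots,y_{P-1}$ of values of $Y$ in which each even residue appears twice and
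\begin{equation}\label{eq:cdf}
\bigl|\#\{j:y_j\le v\}-P\Pr[Y\le v]\bigr|\le1\qquad\text{for all real }v.
\end{equation}
Order it so that $y_j\equiv2j\pmod P$. It is then balanced. Since $r=O(P)$, inequality \eqref{eq:cdf} shows that its mean $\bar y$ is $\mathbb EY+O(1)=O(1)$.

Put $b_j=y_j+\lceil\rho n-\bar y\rceil$. This list is balanced and has mean at least $\rho n$. Its entries are $\rho n+O(r)$, so they are nonnegative for large $r$. Each group of $\unfold(b)$ has at least $\rho n/P-O(1)$ jobs.

Do this for both values of $c$, and interleave the two instances with weights $\rho_1,\rho_2$. We get a schedulable instance $T$ with at least $n$ jobs. For some constant $C_1$, the period $b_j$ becomes at most $n+y_j/\rho+C_1$. In particular, no period of $T$ exceeds $n+r/2+C_1$.

Let $|z|\le r/2$. By \eqref{eq:cdf}, at least $P\Pr[X\le z]-1$ indices satisfy $y_j\le\rho z$. So the number of jobs of $T$ with period at most $n+z+C_1$ is at least
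\[
\sum_{c=1}^2\rho_cn\Pr[X_c\le z]-O\left(\frac nP+P\right)\ge n\left(\frac zr+\frac12\right)-\frac{C_2n}r
\]
for some constant $C_2\ge0$. Here we used $P=\Theta(r)$ and $r\le n/r$.

Now take $z=r(i/n-\frac12)+C_2$. If $z\le r/2$, the count above shows that the $i$th smallest period of $T$ is at most $n+z+C_1$. If $z>r/2$, the bound on the largest period shows the same. By monotonicity, any large enough $C_0\ge C_1+C_2$ works.
\end{proof}

\begin{theorem}\label{thm:random}
There is an absolute constant $C$ with the following property. Let $1\le r\le\sqrt m$, $n\ge1$ and $x>0$. Draw $n$ periods independently and uniformly from $\{m,\dots,m+r\}$. The probability that the instance is unschedulable and has density at most
\[
1-\frac{C+2xr/\sqrt m}m
\]
is at most $2e^{-2x^2}$.
\end{theorem}

\begin{proof}
If $n\le m$, a rotation works, so assume $n>m\ge r^2$. Generate each period as $m+\lfloor(r+1)V\rfloor$ with $V$ uniform on $[0,1)$. This is within 1 of $m+rV$.

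By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, with probability at least $1-2e^{-2x^2}$ the empirical distribution function of the $V$'s is everywhere within $x/\sqrt n$ of the true one. In that case, with $\varepsilon=1+xr/\sqrt m$, the sorted periods satisfy
\[
a_i\ge m+\frac{ri}n-\varepsilon,\qquad\bar a\le m+\frac r2+\varepsilon.
\]
Take $C=C_0+2$. If the density bound holds, then \eqref{eq:mean} gives $n\le\bar a-C_0-2\varepsilon$. Hence $a_i\ge n+r(i/n-\frac12)+C_0$ for all $i$, and Lemma~\ref{lemma:even} applies.
\end{proof}

In particular, if $r=o(\sqrt m)$, we may take $x=\sqrt m/r$. A gap of $(C+2)/m$ then suffices with probability tending to 1.

\section{Conclusion}

For periods in $[m,2m]$ with variance at most $m$, the density gap is $\frac{\log m}m$ up to a factor $O((\log\log\log m)^2)$. For a range $r\le\sqrt m$, it is likewise about $\frac{\log r}m$ in the worst case, and $O(\frac1m)$ for typical uniformly random periods.

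The main open question is whether $1-G(m)=O(\frac{\log m}m)$ without a restriction on the variance. The variance enters our proof at one point. A parity correction must come often enough for the shortest period under a node, so it comes too often for the longer ones. Theorem~\ref{thm:variance} shows that a negative answer with periods in $[m,2m]$ would require $\sigma^2/m$ to be unbounded.

It also remains to remove the triple logarithm separating the two bounds, and to find the typical gap when periods are uniform on all of $[m,2m]$, as in the scaling experiments of \cite{small}.

\end{document}
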